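# Pfister-Type Bounds Without Denominators for Interior Points of Abstract Cones of Positive Polynomials

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $p$ be an interior point of the cone of positive polynomials in $n$ variables with a prescribed support. We show that for some odd $k$ the polynomial $p(x_1^k,\dots,x_n^k)$ is a sum of fewer than $8n\,2^n$ squares of polynomials. No denominator is used, and the bound depends neither on the degree nor on the support. If the Newton polytope is a box $\prod_l[0,2d_l]$, then $2^n+2$ squares suffice, and $2^n+1$ suffice if all $d_l$ are even. Conversely, a generic polynomial supported on the lattice points of a large even dilate of an $n$-dimensional lattice polytope needs at least $2^n$ squares for every $k$. For $n\ge3$ no bound depending only on $n$ holds on the boundary of the cones.

## 1 Introduction

A polynomial is called *positive* if it takes only nonnegative values on $\mathbf R^n$. Such a polynomial need not be a sum of squares (SOS), and if it is, it may need many squares. Already for $n=2$ their number is unbounded [3], and a ternary form of degree $2d$ may need $d+1$ of them [4]. Denominators remove both difficulties: by Pfister's theorem [2], every positive polynomial is a sum of $2^n$ squares of rational functions.

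Hildebrand [1] proposed to use monomial substitutions in place of denominators. For odd $k$, the substitution $x_l\mapsto x_l^k$ preserves the cone of coefficient vectors of positive polynomials, the *abstract cone*, but may enlarge the SOS cone. He showed that the resulting hierarchy becomes exact for the support of the Motzkin polynomial. Power substitutions had been used earlier by Reznick [5] for forms derived from the arithmetic-geometric inequality. Bodirsky, Kummer and Thom [6] related their exactness at a finite level to semidefinite representability. They also deduced from [7] that no real linear functional separates a nonnegative polynomial from the squares of expressions with arbitrary rational exponents [6, Prop. 3.6]. These results do not bound the number of squares in terms of $n$.

We show that substitutions can replace denominators in Pfister's theorem, as long as the polynomial is an interior point of the cone. Fewer than $8n\,2^n$ squares then suffice after a suitable odd substitution (Theorem 2). This applies in particular to every positive definite form in $n+1$ variables. For boxes we obtain $2^n+2$ squares, and $2^n+1$ if the side lengths are divisible by 4 (Theorem 1). Generic polynomials of large degree need $2^n$ squares at every level of the hierarchy (Theorem 3). Thus the optimal number is determined up to a factor $8n$ in general, and up to one square for large cubes with side divisible by 4. We give no bound on $k$, and our lower bound says nothing about sums of squares of rational functions.

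The plan of the proof is borrowed from Nash [10]: approximate first, and absorb the error by perturbing a fixed representation whose linearization is surjective. Over $\mathbf C$, surjectivity of such a linearization was used by Fröberg, Ottaviani and Shapiro [8] to write a generic form of even degree in $n+1$ variables as a sum of $2^n$ squares. Over $\mathbf R$ we need a right inverse which stays under control as $k$ grows. Our approximation step is modelled on Newman's [11], the degeneration in Lemma 6 on the construction of sparse resultant matrices [12], and the continuation argument in Lemma 8 on the theory of exponentially convex functions [13].

The paper is organized as follows. Section 2 fixes the notation. In Sect. 3 we treat boxes. In Sect. 4 we construct, for an arbitrary polytope, a short sum of squares which absorbs small perturbations, and in Sect. 5 we use it to prove the general bound. In Sect. 6 we pass to abstract cones and prove the lower bounds. Section 7 contains examples in two variables.

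## 2 Notation

We write int, ri and aff for the interior, the relative interior and the affine hull, and $\operatorname{extr}P$ for the vertex set of a polytope $P$. Faces are nonempty, and $P$ is one of its faces. We abbreviate $p(x_1^k,\dots,x_n^k)$ by $p(x^k)$. The letters $c,C$ denote positive constants which may change from line to line.

For a finite set $\mathcal A\subset\mathbf N^n$, $n\geq1$, let $\mathcal L_{\mathcal A}$ be the space of real polynomials with exponents in $\mathcal A$, let $\mathcal P_{\mathcal A}\subset\mathcal L_{\mathcal A}$ be the cone of positive polynomials, and let $N_{\mathcal A}$ be the convex hull of $\mathcal A$. We assume that the vertices of $N_{\mathcal A}$ are even, since otherwise $\mathcal P_{\mathcal A}$ has no interior. If $p=\sum q_i^2\in\mathcal L_{\mathcal A}$, then the exponents of the $q_i$ lie in $\frac12N_{\mathcal A}$ [14].

Let $\mathbf O$ be the ring of rational numbers with odd denominator, and let $\mathbf R_*=\mathbf R\setminus\{0\}$. For $\alpha\in\mathbf O^n$ the monomial $x^\alpha$ is a real function on $\mathbf R_*^n$. For $M\subset\mathbf R^n$ let $\mathcal L(M)$ be the real span of the $x^\alpha$ with $\alpha\in M\cap\mathbf O^n$, and let $\|\cdot\|_1$ be the sum of the moduli of the coefficients. Polytopes have their vertices in $\mathbf O^n$. Put $w_P(x)=\max_{v\in\operatorname{extr}P}|x^v|$. Then

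$$|f|\le\|f\|_1\,w_P\qquad\text{for all }f\in\mathcal L(P).\tag1$$

For $P=\frac12N_{\mathcal A}$ and $p\in\mathcal L_{\mathcal A}$ we have

$$p\in\operatorname{int}\mathcal P_{\mathcal A}\iff p\ge c\,w_P^2\ \text{ for some }c>0.\tag2$$

Indeed, a small multiple of $\sum_{v\in\operatorname{extr}P}x^{2v}$ can be subtracted from an interior point, and the converse follows from (1) for $2P$.

Let $F$ be a polytope of dimension $j$. Choose $\beta\in\operatorname{ri}F\cap\mathbf O^n$ and a basis $b_1,\dots,b_j$ of the lattice of integer vectors parallel to $F$. This basis extends to a basis of $\mathbf Z^n$, so $z_l=x^{b_l}$ defines a surjection $\mathbf R_*^n\to\mathbf R_*^j$. After division by $x^\beta$ and $x^{2\beta}$, the spaces $\mathcal L(F)$ and $\mathcal L(2F)$ become those of a polytope in $\mathbf R^j$ with the origin in its interior. We call $z$ *adapted coordinates* for $F$. They also show that every coset of $2\mathbf O^n$ which meets $F$ is dense in $F$.

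## 3 Polynomials whose Newton polytope is a box

All our exact identities come from the following observation.

**Lemma 1.** *Let $Y$ be a finite-dimensional normed space, and let $\Psi:Y\to Y$ be continuous with $\|\Psi(f)\|\le M\|f\|^2$. If $4M\|e\|\le1$, then $f+\Psi(f)=e$ has a solution.*

*Proof.* The map $f\mapsto e-\Psi(f)$ takes the ball of radius $2\|e\|$ into itself. Apply Brouwer's theorem. $\square$

For $D\ge1$ let $\omega_j=\exp(i\pi(2j-1)/2D)$, $j=1,\dots,D$, be the roots of $1+y^{2D}$ in the upper half-plane. Put

$$g_D(y)=\prod_j(y-\bar\omega_j),\qquad g_D^*(y)=\prod_j(y-\omega_j).$$

Up to a rotation of the variable these are the Butterworth polynomials. We have $g_Dg_D^*=1+y^{2D}$, and $g_D^*=\bar g_D$ on $\mathbf R$.

Let $\mathcal R_D$ be the space of functions $f=e/(1+y^{2D})$, where $e$ is a real polynomial of degree at most $2D$. Define $f_+$ as $f(\infty)/2$ plus the principal parts of $f$ in the lower half-plane. The map $f\mapsto f_+$ is $\mathbf R$-linear, $g_Df_+$ is a polynomial of degree at most $D$, and $f=2\operatorname{Re}f_+$ on $\mathbf R$.

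**Lemma 2.** *Let $f\in\mathcal R_D$, and take all norms on $\mathbf R$.*

*1) We have $\|f_+\|_\infty\le C\log(2D)\|f\|_\infty$ with an absolute constant $C$.*

*2) If $f(\infty)=0$, then $\|f_+\|_{L^2}\le\|f\|_{L^2}$ and $\|f_+'\|_{L^2}\le\|f'\|_{L^2}$.*

*Proof.* 1) Pass to the variable $\zeta=(y-i)/(y+i)$. The images $a_j$ of the $\omega_j$ satisfy $1-|a_j|^2\ge\operatorname{Im}\omega_j\ge1/D$. Let $B$ be the Blaschke product with zeros $a_j$. On the closed unit disc each factor has derivative at most $4D$ in modulus. Hence $|B|\ge\frac12$ for $r\le|\zeta|\le1$, where $r=1-1/(8D^2)$. Since $fB$ is holomorphic on the closed disc, we get $|f|\le2\|f\|_\infty$ on the circle $|\zeta|=r$.

For $|\zeta|=1$, the sum of the principal parts of $f$ at the $a_j$ equals

$$\frac1{2\pi i}\oint_{|\lambda|=r}\frac{f(\lambda)}{\zeta-\lambda}\,d\lambda,$$

and is therefore bounded by $C\log(2D)\|f\|_\infty$. It differs from $f-f_+$ by a constant, and $f-f_+$ has the value $f(\infty)/2$ at $\zeta=1$. This proves 1).

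2) Closing the contour in the upper half-plane gives $\int f_+^2=\int(f_+')^2=0$. Hence $\|f\|_{L^2}^2=2\|f_+\|_{L^2}^2$, and likewise for the derivatives. $\square$

The next lemma shows how a substitution removes a denominator approximately.

**Lemma 3.** *Let $K\subset\mathbf C$ be compact and disjoint from $\mathbf R\cup\{\pm i\}$. For all large $k$ there are complex polynomials $R_a$ of degree less than $k$, depending continuously on $a\in K$, such that*

$$\Big|R_a(y)-\frac1{y^k-a}\Big|\le Ck^{-c}\,|y^k+i|\qquad\text{for all }y\in\mathbf R.$$

*The constants depend only on $K$.*

*Proof.* The roots of $z^k=a$ satisfy $|z|=1+O(1/k)$. Their arguments are spaced by $2\pi/k$ and have distance at least $c/k$ from $\pi\mathbf Z$. Hence

$$k|\operatorname{Im}z|\ge c,\qquad\sum_{z^k=a}\frac1{k|\operatorname{Im}z|}\le C\log k.\tag3$$

Put $G_z=g_k$ if $\operatorname{Im}z>0$, and $G_z=g_k^*$ otherwise. Compare

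$$\frac1{y^k-a}=\sum_{z^k=a}\frac z{ka}\cdot\frac1{y-z}\qquad\text{with}\qquad R_a(y)=\sum_{z^k=a}\frac z{ka}\cdot\frac{1-G_z(y)/G_z(z)}{y-z}.$$

For real $y$ we have $|G_z(y)|=|y^k+i|$. By (3) it suffices to show $|G_z(z)|\ge ck^c$.

By conjugation we may assume $\operatorname{Im}z>0$. Then $|g_k(z)|^2=|1+a^2|\cdot|g_k(z)/g_k^*(z)|$, and

$$\log\Big|\frac{g_k(z)}{g_k^*(z)}\Big|=-\frac12\sum_j\log\Big(1-\frac{4\operatorname{Im}z\operatorname{Im}\omega_j}{|z-\bar\omega_j|^2}\Big)\ge\sum_j\frac{2\operatorname{Im}z\operatorname{Im}\omega_j}{|z-\bar\omega_j|^2}.$$

The last sum is invariant under $z\mapsto-\bar z$, so we may assume $\operatorname{Re}z\ge0$. Put $s=k\operatorname{Im}z\in[c,2k]$. Then $|z-1|\le Cs/k$. For $j\le k/2$ we have $\operatorname{Im}\omega_j\ge j/k$ and $|\omega_j-1|\le\pi j/k$, so the $j$-th term is at least $c\,sj/(s+j)^2$.

If $s\le\sqrt k$, the terms with $\sqrt k\le j\le k/2$ contribute at least $c\log k$. If $s>\sqrt k$, the terms with $s/8\le j\le s/4$ contribute at least $c\sqrt k$. In both cases the bound follows. $\square$

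**Lemma 4.** *Let $\varphi$ be a complex-valued real-analytic function on $(\mathbf{RP}^1)^n$, and let $d_1,\dots,d_n$ be positive integers. For all large $k$ there is a complex polynomial $Q_k$, of degree at most $kd_l$ in $y_l$, such that*

$$\Big|\frac{Q_k(y)}{\prod_l(y_l^k+i)^{d_l}}-\varphi(y^k)\Big|\le Ck^{-c}\qquad\text{for all }y\in\mathbf R^n,$$

*with constants independent of $k$.*

*Proof.* In the variables $\zeta_l=(x_l-i)/(x_l+i)$, the function $\varphi$ is holomorphic near a product of annuli $\rho\le|\zeta_l|\le1/\rho$ with $0<\rho<1$. By Cauchy's formula it is the integral of $\prod_l(\lambda_l-\zeta_l)^{-1}$ against a finite complex measure on the set $|\lambda_l|\in\{\rho,1/\rho\}$.

The function $(x_l+i)^{d_l}/(\lambda_l-\zeta_l)$ is a polynomial in $x_l$ of degree at most $d_l$ plus a term $b/(x_l-a)$. Here $b$ is bounded, and $a$ runs over two circles disjoint from $\mathbf R\cup\{\pm i\}$. Put $x_l=y_l^k$ and replace this term by $bR_a(y_l)$. By Lemma 3 this changes each of the bounded factors $(\lambda_l-\zeta_l)^{-1}$ by $O(k^{-c})$. Multiplying and integrating gives $Q_k$. $\square$

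The error in Lemma 4 is a negative power of $k$, while the loss in Lemma 2 is only logarithmic. This yields our first result.

**Theorem 1.** *Let $d_1,\dots,d_n$ be positive integers and $U=\prod_l(1+x_l^{2d_l})$. Let $p$ be a real polynomial of degree at most $2d_l$ in $x_l$ with $\inf p/U>0$. Then for every sufficiently large integer $k$ the polynomial $p(x^k)$ is a sum of $2^n+2$ squares of polynomials. If all $d_l$ are even, it is a sum of $2^n+1$ squares.*

By (2), the hypothesis means that $p\in\operatorname{int}\mathcal P_{\mathcal A}$ for $\mathcal A=\prod_l\{0,\dots,2d_l\}$.

*Proof.* Put $U_k(y)=U(y^k)$. Let $Y$ be the space of real polynomials of degree at most $2kd_l$ in $y_l$, with the norm $\|f\|=\sup|f|/U_k$.

Choose $\varepsilon>0$ with $p\ge2\varepsilon U$. The function

$$\varphi=\Big(\frac{p-\varepsilon U}{\prod_l(1+x_l^2)^{d_l}}\Big)^{1/2}$$

is real-analytic on $(\mathbf{RP}^1)^n$. Lemma 4 gives

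$$p(y^k)=|Q_k|^2+\varepsilon(U_k+e),\qquad e\in Y,\quad\|e\|=O(k^{-c}).\tag4$$

The term $|Q_k|^2$ is a sum of two real squares. If all $d_l$ are even, apply Lemma 4 to $\varphi\prod_l\zeta_l^{d_l/2}$ instead. Then $Q_k$ approximates the real function $\sqrt{p-\varepsilon U}\,(y^k)$, so we may replace it by its real part. The first term of (4) is then a single square.

It remains to write $U_k+e$ as a sum of $2^n$ squares. For a real univariate polynomial $f$ of degree at most $2D$, put $h=2g_D\cdot(f/(1+y^{2D}))_+$. Then

$$f=\operatorname{Re}g_D\operatorname{Re}h+\operatorname{Im}g_D\operatorname{Im}h.$$

Apply this linear decomposition in each variable in turn, with $D=kd_l$. Let $s_\sigma$, $\sigma\in\{0,1\}^n$, be the products whose $l$-th factor is the real or the imaginary part of $g_{kd_l}(y_l)$. We obtain linear maps $T_\sigma$ from $Y$ to the real polynomials of degree at most $kd_l$ in $y_l$, such that

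$$\sum_\sigma s_\sigma^2=U_k,\qquad\sum_\sigma s_\sigma T_\sigma f=f,\qquad|T_\sigma f|\le C(\log k)^n\|f\|\sqrt{U_k}.$$

The estimate follows from Lemma 2, applied $n$ times with the other variables fixed. Now

$$\sum_\sigma\big(s_\sigma+\tfrac12T_\sigma f\big)^2=U_k+f+\Psi(f),\qquad\Psi(f)=\tfrac14\sum_\sigma(T_\sigma f)^2,$$

and $\|\Psi(f)\|\le C(\log k)^{2n}\|f\|^2$. By (4) and Lemma 1, the equation $f+\Psi(f)=e$ is solvable for large $k$. $\square$

## 4 Perturbations of a fixed sum of squares

In this section $P\subset\mathbf R^n$ is an $n$-dimensional polytope and $L=2^{n+1}-1$. When we speak of the point of a discrete set *nearest* to a given point, ties are broken in favour of the lexicographically smallest one.

**Lemma 5.** *There are finite sets $G_1,\dots,G_L\subset P\cap\mathbf O^n$ with the following property. Every $\alpha\in2P$ can be written as $\beta+\gamma$, where $\beta\in P$ and $\gamma$ is, for some $i$, the point of $G_i$ nearest to $\beta$.*

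*Proof.* For $j=0,\dots,n$ we construct $2^j$ of the sets, together with a relatively open set $W_j\subset P$, such that these sets serve all $\alpha\in2W_j$ and $W_0\cup\dots\cup W_j$ contains all faces of dimension at most $j$. This suffices, because $\sum_j2^j=L$.

For a face $F$ of dimension $j$, the set $K_F=F\setminus\bigcup_{i<j}W_i$ is a compact subset of $\operatorname{ri}F$. Choose $r>0$ such that each $K_F$ has distance more than $10r$ from every other $K_{F'}$, and from the hyperplane of every facet of $P$ not containing $F$. Let $W_j$ consist of the points of $P$ at distance less than $r$ from some $K_F$.

Choose an affine lattice $\Gamma_F\subset\operatorname{aff}F\cap\mathbf O^n$ which comes within distance $r$ of every point of $\operatorname{aff}F$. It splits into $2^j$ classes modulo twice its difference lattice. For $i=1,\dots,2^j$ collect, over all $F$, the points of the $i$-th class of $\Gamma_F$ within distance $3r$ of $K_F$. These are our sets. They lie in $P$ by the choice of $r$.

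Let $m=\alpha/2\in P$ have distance less than $r$ from $K_F$. Let $\gamma$ be the point of $\Gamma_F$ nearest to $m$, and put $\beta=2m-\gamma$. Then $|m-\gamma|<2r$, so both $\gamma$ and $\beta$ are within distance $3r$ of $K_F$. In particular, $\gamma$ belongs to one of the sets. The point $\beta$ satisfies the inequalities of the facets not containing $F$ by the choice of $r$. It satisfies the others because $m$ satisfies them and $\gamma$ satisfies them with equality. Hence $\beta\in P$.

For any other point $\gamma+2\nu$ of the class of $\gamma$ we have

$$|\beta-(\gamma+2\nu)|=2|m-(\gamma+\nu)|\ge2|m-\gamma|=|\beta-\gamma|,$$

and in case of equality $\nu$ is lexicographically positive. Points collected from other faces have distance more than $4r>|\beta-\gamma|$ from $\beta$. Thus $\gamma$ is nearest to $\beta$ in its set. $\square$

**Lemma 6.** *There are an odd integer $k_0$, elements $s_1,\dots,s_L\in\mathcal L(P)$ with exponents in $\frac1{k_0}\mathbf Z^n$, and $\|\cdot\|_1$-bounded linear maps $T_i:\mathcal L(2P)\to\mathcal L(P)$, such that $\sum_is_iT_if=f$ for all $f$. The exponents of $T_ix^\alpha$ lie in $\alpha+\frac1{k_0}\mathbf Z^n$.*

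*Proof.* Put $s_i=\sum_{\gamma\in G_i}c_{i\gamma}x^\gamma$, and let $k_0$ be an odd common denominator of these exponents. The map $(h_i)\mapsto\sum s_ih_i$ from $\mathcal L(P)^L$ to $\mathcal L(2P)$ splits into blocks indexed by the cosets of $\frac1{k_0}\mathbf Z^n$ in $\mathbf O^n$. The blocks have bounded size, and each entry is zero or one of the $c_{i\gamma}$. Hence only finitely many different matrices occur. It suffices to show that each is surjective for some choice of the $c_{i\gamma}$. A generic choice then serves all of them, and right inverses of these finitely many matrices define the $T_i$.

Fix a block. To each row $\alpha$ assign the column $(i,\beta)$ given by Lemma 5. Let $\theta=(\delta,\delta^2,\dots,\delta^n)$ with $\delta>0$ small. Then for each of these finitely many columns, $\alpha-\beta$ is the unique minimizer of $\frac12|\gamma-\beta|^2+\langle\theta,\gamma\rangle$ over $\gamma\in G_i$.

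Set $c_{i\gamma}=t^{|\gamma|^2+\langle\theta,\gamma\rangle}$ with $t>0$, and multiply each row $\alpha$ by $t^{-|\alpha|^2/2}$. The entry in column $(i,\beta)$ and row $\beta+\gamma$ becomes

$$t^{\frac12|\gamma-\beta|^2+\langle\theta,\gamma\rangle-|\beta|^2}.$$

After rescaling, the assigned columns therefore tend to the identity matrix as $t\to0$. The block is surjective for small $t$. $\square$

Put $S_P=\sum_is_i^2$. Applying Lemma 6 to $f=x^{2v}$, $v\in\operatorname{extr}P$, and using (1), we get $w_P^2\le C\sqrt{S_P}\,w_P$. Hence

$$c\,w_P^2\le S_P\le C\,w_P^2.\tag5$$

We also need perturbations which are small as functions of one additional variable $z$, although their coefficients may be large. Fix a positive $\eta\in\mathbf O$ and put $u(z)=z^{2\eta}+z^{-2\eta}$. Let $\mathcal H$ be the span of the $z^b$ with $b\in\mathbf O$, $|b|<2\eta$. For $e\in\mathcal H$ define

$$\|e\|_{\mathcal H}^2=\sum_\pm\int_{\mathbf R}\big(\phi_\pm(t)^2+\phi_\pm'(t)^2\big)\,dt,\qquad\phi_\pm(t)=(e/u)(\pm\exp t).$$

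**Lemma 7.** *There is $\kappa>0$ with the following properties.*

*1) If $e\in\mathcal L(2P)$ and $\|e\|_1\le\kappa$, then $S_P+e$ is a sum of $L$ squares of elements of $\mathcal L(P)$.*

*2) Let $E=\sum_\alpha x^\alpha e_\alpha(z)$ be a finite sum with $\alpha\in2P\cap\mathbf O^n$, $e_\alpha\in\mathcal H$ and $\sum_\alpha\|e_\alpha\|_{\mathcal H}\le\kappa$. Then $S_P(x)u(z)+E$ is a sum of $2L$ squares of elements of $\mathcal L(P\times[-\eta,\eta])$.*

*Proof.* Let $k$ be an odd multiple of $k_0$ which clears the denominators of $\eta$ and of all given exponents.

1) We have $\sum_i(s_i+\frac12T_if)^2=S_P+f+\frac14\sum_i(T_if)^2$. Apply Lemma 1 to the space $\mathcal L(2P\cap\frac1k\mathbf Z^n)$ with the submultiplicative norm $\|\cdot\|_1$. The constant $M$ does not depend on $k$.

2) Put $z=y^k$ and $D=2\eta k$, an even integer. Then $u=|y^{-D/2}g_D|^2$, and each $e_\alpha/u$ is an element of $\mathcal R_D$ vanishing at infinity. For functions in the Sobolev space $H^1(\mathbf R)$ use the norm

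$$|\phi|_k^2=k\|\phi\|_{L^2}^2+k^{-1}\|\phi'\|_{L^2}^2.$$

We have $\|\phi\|_\infty\le|\phi|_k$, hence $|\phi\psi|_k\le2|\phi|_k|\psi|_k$. The substitution $y=\pm\exp(t/k)$ gives, for $e\in\mathcal H$,

$$|e/u|_k^2=\sum_\pm\int_{\mathbf R}\big(\phi_\pm^2\exp(t/k)+\phi_\pm'^2\exp(-t/k)\big)\,dt.$$

Since $\phi_\pm$ and $\phi_\pm'$ decay exponentially, this tends to $\|e\|_{\mathcal H}^2$ as $k\to\infty$. Choose $k$ so large that $\sum_\alpha|e_\alpha/u|_k\le2\kappa$.

Let $Y$ be the space of sums $f=\sum_\alpha x^\alpha\phi_\alpha(y)$ over $\alpha\in2P\cap\frac1k\mathbf Z^n$, where $\phi_\alpha\in\mathcal R_D$ vanishes at infinity. Give it the norm $\sum_\alpha|\phi_\alpha|_k$. Put $h_i=\sum_\alpha(T_ix^\alpha)(\phi_\alpha)_+$. Then

$$\sum_i|s_i+h_i|^2=S_P+f+\Psi(f),\qquad\Psi(f)=\sum_i|h_i|^2.$$

Each $g_Dh_i$ is a polynomial in $y$ of degree less than $D$, so $\Psi(f)\in Y$. By Lemmas 2 and 6 we have $\|\Psi(f)\|\le M\|f\|^2$ with $M$ independent of $k$. If $8M\kappa\le1$, Lemma 1 gives $f$ with $f+\Psi(f)=E/u$. Multiplication by $u$ yields

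$$S_Pu+E=\sum_i\big|y^{-D/2}g_D\,(s_i+h_i)\big|^2.$$

Real and imaginary parts give the required $2L$ squares. $\square$

## 5 Arbitrary Newton polytopes

Our aim is to turn an error with small values into an error with small coefficients, at the cost of few squares. We begin with exponents which avoid the boundary of the polytope. Put

$$r_n=2^n+1+2n(2^{n+1}-1).$$

**Lemma 8.** *Let $F\subset\mathbf R^n$ be a polytope with $0\in\operatorname{int}F$, and let $f\in\mathcal L(\operatorname{int}2F)$ be nonnegative on $\mathbf R_*^n$. Then $f$ is a $\|\cdot\|_1$-limit of sums of $r_n$ squares of elements of $\mathcal L(\operatorname{int}F)$.*

*Proof.* Choose $Q=\lambda F$ with $\lambda\in\mathbf O\cap(0,1)$ such that the exponents of $f$ lie in $\Omega=\operatorname{int}2Q$. Choose a positive $\eta\in\mathbf O$ such that $B=[-\eta,\eta]^n$ satisfies $B\subset\operatorname{int}Q$ and $Q+B\subset\operatorname{int}F$. Let $u$ and $\mathcal H$ be as in Sect. 4, and put $U=\prod_lu(x_l)$.

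Define a seminorm on $\mathcal L(\Omega)$ by letting $N(h)$ be the infimum of $\sum_{l,\alpha}\|e_{l\alpha}\|_{\mathcal H}$ over all finite representations

$$h=\sum_{l=1}^n\sum_{\alpha\in2Q\cap\mathbf O^n}x^\alpha e_{l\alpha}(x_l),\qquad e_{l\alpha}\in\mathcal H.$$

Let $\mathcal K$ be the cone of nonnegative elements of $\mathcal L(2B)$. We claim that $f$ has $N$-distance zero from $\mathcal K$. If not, the Hahn–Banach theorem gives a linear functional $\Lambda$ on $\mathcal L(\Omega)$ with $|\Lambda|\le N$, $\Lambda\ge0$ on $\mathcal K$, and $\Lambda(f)<0$.

In the coordinates $(\operatorname{sgn}x_l,\log|x_l|)$, the quotients $h/U$ with $h\in\mathcal L(2B)$ extend continuously to $(\{\pm1\}\times[-\infty,\infty])^n$, and they include the constants. The positive functional $h/U\mapsto\Lambda(h)$ is therefore given by a positive measure. For $\alpha\in\operatorname{int}2B$ the function $x^\alpha/U$ vanishes at infinity. Hence there is a positive measure $\mu$ on $\mathbf R_*^n$ such that

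$$\int|x^\alpha|\,d\mu<\infty,\qquad\Lambda(x^\alpha)=\int x^\alpha\,d\mu\tag6$$

for all $\alpha\in\operatorname{int}2B\cap\mathbf O^n$. Call an open set $W\subset\Omega$ *good* if (6) holds on $W\cap\mathbf O^n$. We show that $\Omega$ is good.

The map $b\mapsto\exp(bt)/u(\exp t)$ from $(-2\eta,2\eta)$ to $H^1(\mathbf R)$ is real-analytic. Moreover, $|\Lambda(x^\alpha e(x_l))|\le\|e\|_{\mathcal H}$ for $\alpha\in\Omega\cap\mathbf O^n$, whenever the left-hand side is defined. It follows that

$$b\mapsto\Lambda(x^\alpha x_l^b),\qquad b\in2\mathbf O,\ |b|<2\eta,\tag7$$

agrees, where it is defined, with a real-analytic function on $(-2\eta,2\eta)$.

Let $\prod_lJ_l\subset\Omega$ be an open box with sides shorter than $2\eta$ which contains a nonempty good box $\prod_lJ_l'$. Put $W=J_1\times\prod_{l>1}J_l'$, and let first $\alpha\in W\cap2\mathbf O^n$. Then $b\mapsto\int x^\alpha|x_1|^b\,d\mu$ is the Laplace transform of a positive measure. It converges and agrees with the analytic function (7), for $l=1$, on $J_1'-\alpha_1$. By Landau's theorem, a finite endpoint of the interval of convergence of such a transform is a singular point [13, Ch. II]. Hence convergence and agreement persist on $J_1-\alpha_1$, and (6) holds for $\alpha$.

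The set of real $\alpha$ with $\int|x|^\alpha d\mu<\infty$ is convex, so it now contains $W$. For arbitrary $\alpha\in W\cap\mathbf O^n$ the two functions of $b$ are therefore analytic on $J_1-\alpha_1$ and agree on $J_1'-\alpha_1$. Thus $W$ is good. Repeating this for the other coordinates, we find that $\prod_lJ_l$ is good. The union of all good sets is therefore nonempty, open and closed in $\Omega$, so $\Omega$ is good. But then $\Lambda(f)=\int f\,d\mu\ge0$, a contradiction. The claim is proved.

Let $\varepsilon>0$, and let $\kappa$ be the constant of Lemma 7 for $Q$. By the claim, $f=\tilde f+\sum_lE_l$, where $\tilde f\in\mathcal K$ and $E_l=\sum_\alpha x^\alpha e_{l\alpha}(x_l)$ with $\sum_\alpha\|e_{l\alpha}\|_{\mathcal H}\le\varepsilon\kappa$. Hence

$$f+\varepsilon\Big(U+S_Q\sum_lu(x_l)\Big)=(\tilde f+\varepsilon U)+\sum_l\big(\varepsilon S_Qu(x_l)+E_l\big).$$

Multiply $\tilde f+\varepsilon U$ by $\prod_lx_l^{2\eta}$ and clear the denominators of the exponents by an odd substitution. Theorem 1 then applies with even $d_l$. Taking $k$ odd in it, we see that $\tilde f+\varepsilon U$ is a sum of $2^n+1$ squares of elements of $\mathcal L(B)$. By Lemma 7 with $z=x_l$, each of the other $n$ terms is a sum of $2(2^{n+1}-1)$ squares of elements of $\mathcal L(Q+B)$. Now let $\varepsilon\to0$. $\square$

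The number of faces of a polytope is not bounded in terms of $n$. However, all faces of the same dimension can share their squares.

**Lemma 9.** *For every $n$-dimensional polytope $P\subset\mathbf R^n$ there is a constant $C_P$ with the following property. Every $e\in\mathcal L(2P)$ with $|e|\le w_P^2$ has $\|\cdot\|_1$-distance at most $C_P$ from a sum of $r_1+\dots+r_n$ squares of elements of $\mathcal L(P)$.*

*Proof.* We construct $e_0=e,e_1,\dots,e_{n+1}$ in $\mathcal L(2P)$ with three properties. No exponent of $e_j$ lies on a face of $2P$ of dimension less than $j$. We have $|e_j|\le M_jw_P^2$. Finally, $e_j-e_{j+1}$ is a sum of $r_j$ squares plus a remainder of norm at most $M_j'$, where for $j=0$ no squares are used. The constants $M_j,M_j'$ will depend only on $P$. Since $e_{n+1}=0$, this proves the lemma.

Let $F$ be a face of $P$ of dimension $j$, and let $e_F$ consist of the terms of $e_j$ with exponents in $2F$. These exponents lie in $\operatorname{ri}2F$. Let $F$ be the set of maximizers of $\langle\nu,\cdot\rangle$ on $P$. Replacing $x_l$ by $x_l\exp(s\nu_l)$ and letting $s\to\infty$, we obtain $|e_F|\le M_jw_F^2$. For $j=0$ this says $\|e_F\|_1\le M_0$, and we put $e_1=e_0-\sum_Fe_F$.

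Let $j\ge1$ and use adapted coordinates for $F$. For some $\lambda_0<1$ we also have $|e_F|\le\|e_F\|_1w_F^{2\lambda_0}$. A weighted geometric mean of the two bounds gives $|e_F|\le2M_jw_F^{2\lambda}$ for some $\lambda\in\mathbf O\cap(0,1)$ close to 1. Hence $e_F+2M_j\sum_{v\in\operatorname{extr}F}z^{2\lambda v}$ is nonnegative, and Lemma 8 applies to it in dimension $j$. In the original coordinates we get

$$e_F=\sum_{i=1}^{r_j}q_{F,i}^2+\rho_F,\qquad q_{F,i}\in\mathcal L(\operatorname{ri}F),\quad\|\rho_F\|_1\le2M_j\,\#\operatorname{extr}F+1.$$

By (1) we have $q_{F,i}^2\le(M_j+\|\rho_F\|_1)w_P^2$. Define

$$e_{j+1}=e_j-\sum_{i=1}^{r_j}\Big(\sum_Fq_{F,i}\Big)^2-\sum_F\rho_F=\Big(e_j-\sum_Fe_F\Big)-\sum_{i=1}^{r_j}\sum_{F\ne F'}q_{F,i}\,q_{F',i}.$$

Then $|e_{j+1}|\le M_{j+1}w_P^2$ for a suitable $M_{j+1}$. A face containing the midpoint of a point of $\operatorname{ri}F$ and a point of $\operatorname{ri}F'$ contains both $F$ and $F'$. For $F\ne F'$ it thus has dimension greater than $j$. Hence no exponent of $e_{j+1}$ lies on a face of $2P$ of dimension at most $j$. $\square$

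It remains to produce an error with small values. For this we use an argument of Müntz type.

**Lemma 10.** *Let $P\subset\mathbf R^n$ be an $n$-dimensional polytope, let $f\in\mathcal L(2P)$ satisfy $f\ge c\,w_P^2$, and let $\delta>0$. Then there are $L=2^{n+1}-1$ elements $q_i\in\mathcal L(P)$ with $|f-\sum q_i^2|\le\delta w_P^2$.*

*Proof.* Write $w=w_P$. It suffices to approximate each $s_i\sqrt{f/S_P}$ by elements of $\mathcal L(P)$ in the norm $\sup|\cdot|/w$. By (5) and the Weierstrass theorem, $\sqrt{f/S_P}$ is a uniform limit of polynomials in $f/w^2$ and $S_P/w^2$. Every point of $(2m+1)P\cap\mathbf O^n$ has the form $(2m+1)\beta$ with $\beta\in P\cap\mathbf O^n$. We therefore only have to approximate $(x^\beta/w)^{2m+1}$ uniformly by linear combinations of the functions $x^\gamma/w$ with $\gamma\in P\cap(\beta+2\mathbf O^n)$. All these functions behave alike under sign changes, so we may restrict to the positive orthant.

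Associate with $x>0$ the function $\xi(\gamma)=x^\gamma/w(x)$ on $P$. Let $X$ be the closure of the set of these functions under pointwise convergence. Each $\xi\in X$ has maximum 1 and satisfies

$$\xi(t\gamma+(1-t)\gamma')=\xi(\gamma)^t\xi(\gamma')^{1-t},\qquad0<t<1.$$

Thus $\xi$ is determined by its values at the vertices, and $X$ is compact and metrizable. Moreover, the set $\{\xi>0\}$ is a face $F$ of $P$ on which $\log\xi$ is affine. Let $X_F$ be the set of all $\xi$ belonging to $F$. Such a $\xi$ is determined by the linear part of $\log\xi$.

Let $\nu$ be a finite signed measure on $X$ with $\int\xi(\gamma)\,d\nu=0$ for all $\gamma\in P\cap(\beta+2\mathbf O^n)$. We show by descending induction that $\nu$ vanishes on $X_F$ for every face $F\ni\beta$. If $\gamma\in\operatorname{ri}F$, then $\xi(\gamma)\ne0$ only on the sets $X_{F'}$ with $F'\supset F$. By the induction hypothesis, $\int_{X_F}\xi(\gamma)\,d\nu=0$ for a dense set of $\gamma\in F$, and hence for all $\gamma\in F$. Uniqueness of the Laplace transform gives $\nu|_{X_F}=0$.

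It follows that $\int\xi(\beta)^{2m+1}d\nu=0$. The Hahn–Banach theorem yields the required approximation. $\square$

**Theorem 2.** *Let $\mathcal A$ be a finite set of multi-indices with $\dim N_{\mathcal A}=n\ge1$, and let $p\in\operatorname{int}\mathcal P_{\mathcal A}$. Then there is an odd integer $k$ such that $p(x^k)$ is a sum of fewer than $8n\,2^n$ squares of polynomials.*

*Proof.* Put $P=\frac12N_{\mathcal A}$. It suffices to write $p$ as a sum of that many squares of elements of $\mathcal L(P)$, and to take for $k$ an odd common denominator of their exponents. In adapted coordinates we may assume $P\subset\mathbf R^n$.

By (2) and (5) there is $\varepsilon>0$ with $p-\varepsilon S_P\ge c\,w_P^2$. Choose $\delta>0$ with $C_P\delta\le\varepsilon\kappa$, where $\kappa$ is the constant of Lemma 7 for $P$. By Lemma 10, $p-\varepsilon S_P$ is a sum of $L$ squares plus an error $e$ with $|e|\le\delta w_P^2$. By Lemma 9, applied to $e/\delta$, the error is a sum of $r_1+\dots+r_n$ squares plus a remainder $\rho$ with $\|\rho\|_1\le\varepsilon\kappa$. By Lemma 7, $\varepsilon S_P+\rho$ is a sum of $L$ squares. The total number is

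$$2L+\sum_{j=1}^nr_j=8n\,2^n-2^{n+1}+4-n^2<8n\,2^n.\qquad\square$$

**Corollary 1.** *For every positive definite form $p$ in $n+1\ge2$ variables there is an odd integer $k$ such that $p(x_0^k,\dots,x_n^k)$ is a sum of fewer than $8n\,2^n$ squares of forms.*

## 6 The number of squares on abstract cones

In [1] an equivalence relation $\sim_P$ is defined on ordered multi-index sets. Equivalent sets have the same cone of coefficient vectors of positive polynomials, and their SOS cones are relaxations of this abstract cone. We need two properties [1, Theorems 1 and 3]. First, $k\mathcal A\sim_P\mathcal A$ for odd $k$. Second, if $\mathcal A\sim_P\mathcal A'$, then the order isomorphism extends to an affine bijection $R:\operatorname{aff}\mathcal A\to\operatorname{aff}\mathcal A'$.

**Definition 1.** *The* length *$\ell(p)$ of $p\in\mathcal P_{\mathcal A}$ is the least $r$ such that, for some $\mathcal A'\sim_P\mathcal A$, the polynomial in $\mathcal L_{\mathcal A'}$ with the same coefficient vector is a sum of $r$ squares. If there is no such $r$, then $\ell(p)=\infty$. We put $\ell(\mathcal A)=\sup\{\ell(p)\mid p\in\operatorname{int}\mathcal P_{\mathcal A}\}$.*

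If $\ell(p)\le r$, then $p(x^k)$ is a sum of $r$ squares for some $k\ge1$, not necessarily odd. Indeed, replace every exponent $\beta'$ in the squared polynomials by $\frac12R^{-1}(2\beta')\in\frac12N_{\mathcal A}\cap\mathbf Q^n$, and clear denominators. Lower bounds valid for all $k$ are therefore lower bounds on the length.

A direct count of parameters gives no such bound, because the number of unknown coefficients grows with $k$ while the number of coefficients of $p$ does not. We count in the ideal generated by the squared polynomials instead.

**Theorem 3.** *Let $Q\subset\mathbf R_+^n$ be an $n$-dimensional polytope with integer vertices, let $d$ be a positive integer, and let $\mathcal A=2dQ\cap\mathbf Z^n$. Suppose that the coefficients of $p\in\mathcal L_{\mathcal A}$ are algebraically independent over $\mathbf Q$. If $p(x^k)$ is a sum of $r$ squares of polynomials for some $k\ge1$, then*

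$$r\ge\Big(\frac{2d+n}{d+n}\Big)^n.$$

*In particular, $r\ge2^n$ if $d\ge n^22^{n-1}$.*

*Proof.* Let $V_m$ be the space of polynomials with exponents in $mQ$. Write $p(x^k)=\sum_{i=1}^rq_i^2$, so that $q_i\in V_{kd}$. For each $\alpha\in\mathcal A$ there is a derivation $\partial$ of the field $\mathbf R$ which sends the coefficient of $x^\alpha$ in $p$ to 1 and the other coefficients to 0. Applying it coefficientwise gives

$$x^{k\alpha}=2\sum_iq_i\,\partial q_i\in\sum_iq_iV_{kd}.\tag8$$

By Carathéodory's theorem, a point of $(2d+n)Q$ is a combination of $n+1$ vertices of $Q$ with nonnegative weights of sum $2d+n$. The integer parts of these weights add up to at least $2d$. Hence $(2d+n)Q=\mathcal A+nQ$. Every monomial of $V_{k(2d+n)}$ is thus the product of some $x^{k\alpha}$ and a monomial of $V_{kn}$. By (8),

$$V_{k(2d+n)}\subset\sum_iq_iV_{k(d+n)},\qquad\text{so}\qquad\dim V_{k(2d+n)}\le r\dim V_{k(d+n)}.$$

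The hypothesis on $k$ holds for all multiples of $k$, and $\dim V_m\sim m^n\operatorname{vol}Q$ as $m\to\infty$. This gives the stated bound. By Bernoulli's inequality the bound is at least $2^n-n^22^{n-1}/(d+n)$, which exceeds $2^n-1$ for $d\ge n^22^{n-1}$. $\square$

Almost all coefficient vectors are algebraically independent, so Theorem 3 applies to some interior points. Together with Theorems 1 and 2 this gives the following.

**Corollary 2.** *Let $\mathcal A=2dQ\cap\mathbf Z^n$ be as in Theorem 3, with $d\ge n^22^{n-1}$. Then*

$$2^n\le\ell(\mathcal A)<8n\,2^n.$$

*If $Q=[0,1]^n$, then $\ell(\mathcal A)\le2^n+2$. If in addition $d$ is even, then $\ell(\mathcal A)\in\{2^n,2^n+1\}$.*

We do not know whether $\ell(\mathcal A)\le2^n$ holds for all $\mathcal A\subset\mathbf N^n$.

### 6.1 Boundary points

For $n\ge3$ the restriction to interior points is necessary, even for polynomials which are already sums of squares.

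**Proposition 1.** *Let $n\ge3$ and $r\ge1$. There is a sum of squares $p$ in $n$ variables such that $p(x^k)$ is not a sum of $r$ squares for any $k\ge1$.*

*Proof.* By [3] there is a ternary form $f$ which is a sum of squares, but not of $r$ squares. Put $p=f(x_1-1,x_2-1,x_3-1)$. The lowest homogeneous part of the Taylor expansion of $p(x^k)$ at $(1,\dots,1)$ is $k^{\deg f}f$. The lowest homogeneous part of a sum of $r$ real squares is again a sum of $r$ squares, and the assertion follows. $\square$

## 7 Examples

Let $n=2$ and $r\ge5$. By [3] there is a sum of squares $p(x,y)$ which is not a sum of $r$ squares. Choose an even $d$ with $\deg p\le2d$, and put

$$p_\varepsilon=p+\varepsilon(1+x^{2d})(1+y^{2d}).$$

The sums of $r$ squares of bounded degree form a closed set, so $p_\varepsilon$ still needs more than $r$ squares for small $\varepsilon>0$. By Theorem 1, however, $p_\varepsilon(x^k,y^k)$ is a sum of five squares for all large $k$. By Theorem 3, a generic polynomial of degree $2d\ge16$ in each variable never becomes a sum of three.

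The lower bound $2^2$ is also visible in the example of [1], the Motzkin polynomial $p_M=x^4y^2+x^2y^4+1-3x^2y^2$. With $a=x^2y$ and $b=xy^2$, the identity given there can be written as

$$p_M(x^3,y^3)=(a^2+b^2+1)\Big(\big(a^2-\tfrac12(b^2+1)\big)^2+\tfrac34(b^2-1)^2\Big).$$

By Euler's identity this is a sum of four squares. Suppose that $p_M(x^k,y^k)$ were a sum of three squares for some odd $k$. The field $\mathbf R(x,y)$ has odd degree over $\mathbf R(x^k,y^k)$, and by Springer's theorem representability by a quadratic form descends along extensions of odd degree [15, Ch. VII]. Then $p_M$ would be a sum of three squares of rational functions, which is false by [9]. Four is thus the exact number for the Motzkin polynomial under odd power substitutions.

## References

1. Hildebrand R (2010) Abstract cones of positive polynomials and their sums of squares relaxations. In: Diehl M et al. (eds) Recent advances in optimization and its applications in engineering. Springer, Berlin Heidelberg
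2. Pfister A (1967) Invent Math 4:229–237
3. Choi M D, Dai Z D, Lam T Y, Reznick B (1982) J Reine Angew Math 336:45–82
4. Scheiderer C (2017) Math Z 286:559–570
5. Reznick B (1989) Math Ann 283:431–464
6. Bodirsky M, Kummer M, Thom A (2022) Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312
7. Berg C, Christensen J P R, Ressel P (1984) Harmonic analysis on semigroups. Springer, New York
8. Fröberg R, Ottaviani G, Shapiro B (2012) Proc Natl Acad Sci USA 109:5600–5602
9. Cassels J W S, Ellison W J, Pfister A (1971) J Number Theory 3:125–149
10. Nash J (1956) Ann of Math 63:20–63
11. Newman D J (1964) Michigan Math J 11:11–14
12. Canny J F, Emiris I Z (2000) J ACM 47:417–451
13. Widder D V (1941) The Laplace transform. Princeton University Press, Princeton
14. Reznick B (1978) Duke Math J 45:363–374
15. Lam T Y (2005) Introduction to quadratic forms over fields. American Mathematical Society, Providence
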